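# ENTROPY AND THE FASTEST POSSIBLE RATE OF $\tilde\alpha$-WEAK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

*Abstract.* We ask how fast the $\tilde\alpha$-dependence coefficients of a stationary $\mathbb R^d$-valued process can decay when its Kolmogorov–Sinai entropy $h$ is finite. If one coordinate has a continuous law, the coefficient at lag $r$ is at least $e^{-hr}/4$. If $d\ge2$ and the marginal has a bounded density with bounded support, it is at least a multiple of $\sqrt r\,e^{-hr}$. When $e^h\ge 2$ is an integer, we construct Markov chains with such densities whose coefficients of all orders are uniformly $O(r^{(d-1)/2}e^{-hr})$. This order is optimal for $d=1,2$, and in every dimension for the $L^2$ version of the coefficient. We deduce that the entropy of an ergodic automorphism, when positive, is the supremum of the decay exponents of $\tilde\alpha$ over its $\mathbb R^d$-valued observables with a bounded density.

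*Mathematics subject classification* (2020): 60G10, 37A35, 37A25, 11K38, 60J05.

*Keywords and phrases:* Weak dependence, entropy, non-mixing autoregression, Bernoulli shifts, irregularities of distribution.

## 1. Introduction

Many time series with discrete innovations are not strongly mixing. The standard example, due to Andrews [3] for $b=2$, is the stationary solution of

$$X_k=\frac{X_{k-1}+\xi_k}{b},\qquad k\in\mathbb Z,\tag{1.1}$$

where the $\xi_k$ are independent and uniform on $\{0,\dots,b-1\}$. To cover such models, Rio [18] and Dedecker and Prieur [8] tested the future only against indicators of half-lines; see [6] for the multivariate theory. Allaoui, Bouzebda and Liu [1] take (1.1) as the motivation for their study of multivariate wavelet regression. They assume a bounded marginal density and work with the coefficient $\tilde\alpha(r)$, which involves products of arbitrarily many indicators of quadrants.

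The model (1.1) has entropy $\log b$, and its one-point coefficient is exactly $b^{-r}/2$. Could another process with a density forget its past faster with the same entropy? In dimension $d$, independent copies of (1.1) have entropy $h=d\log b$ and reach only the rate $e^{-hr/d}$. Is that loss necessary?

We show that the answer to both questions is no. Entropy imposes a speed limit, which (1.1) reaches within a factor $2$ for the one-point coefficient. The best exponent is $h$ in every dimension. For bounded densities with bounded support, a second dimension costs exactly a factor $\sqrt r$. Finally, every ergodic system of positive entropy has observables that approach the limiting exponent, so that $\tilde\alpha$ characterizes entropy.

The literature on these coefficients is mainly concerned with upper bounds for particular models; see [6], [8] and, for (1.1) with $b=2$, [7]. The closest lower bound known to us concerns piecewise monotone interval maps. Keller [12] computed the essential spectral radius of their transfer operator on functions of bounded variation, and Rokhlin's formula shows that it is at least $e^{-h}$. Our bounds need no regularity of the dynamics, hold at every lag and are measured in $L^1$. Ninomiya [15] and Mori [13, 14] used expanding maps with extremal spectrum to generate low-discrepancy sequences. That link is related to our one-point upper bounds.

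Several tools are borrowed. The polynomial factors in the lower bounds come from the methods of Roth [20] and Halász [11], adapted here to random measures for which only the mean entropy is known. The conditional laws of our chains are shifted blocks of polynomial Halton sequences [9, 23], and the gain from averaging over digit shifts goes back to Chen [4]. Our recursion is a polynomial analogue of the one in [5]. We have not found the entropy bounds, the upper bound uniform in the number of indicators, or the variational principle in earlier work.

Section 2 recalls facts from ergodic theory. Section 3 defines the coefficients and the extremal chains. Section 4 states the results and an application, and Section 5 lists what remains open. The proofs are in Section 6, with two elementary lemmas in Section 7.

## 2. Entropy and Bernoulli processes

Logarithms are natural, and $\mathsf H$ denotes Shannon entropy. Let $X$ be a strictly stationary process. For a finite Borel partition $\pi$ of its state space, write $\pi(x)$ for the set containing $x$, and put

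$$h(X,\pi)=\lim_n \frac1n\mathsf H\big(\pi(X_1),\dots,\pi(X_n)\big),\qquad h(X)=\sup_\pi h(X,\pi).$$

The supremum can be computed along any refining sequence of partitions that separates points. If $X_k=f\circ T^k$, then $h(X)\le h(T)$. Moreover,

$$\mathsf H\big(\pi(X_1),\dots,\pi(X_r)\mid \pi(X_k),\,k\le0\big)=r\,h(X,\pi).\tag{2.1}$$

See [24] for these facts. We call $X$ a *B-process* if its shift is isomorphic to that of an i.i.d. sequence. The following classical results are needed only for Theorem 4.4.

**(B.1)** A stationary, irreducible, aperiodic Markov chain with finitely many states is a B-process [10]. A process generated by an increasing sequence of factors that are B-processes is a B-process [16].

**(B.2)** Let $T$ be an ergodic automorphism of a standard probability space. Every B-process of finite entropy at most $h(T)$ has the law of $(f\circ T^k)_k$ for some measurable $f$ [21, 16].

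**(B.3)** For $\beta>1$, the map $T_\beta x=\beta x \bmod 1$ has an invariant density $p_\beta$ bounded away from $0$ and $\infty$ [17]. The stationary process with this marginal and with $S_{k-1}=T_\beta S_k$ is a B-process of entropy $\log\beta$ [19, 22].

## 3. Probabilistic framework

### 3.1. Weak dependence coefficients

Let $X$ be strictly stationary with values in $\mathbb R^d$, and let $\mathcal F_0=\sigma(X_k,k\le0)$. Inequalities between vectors are coordinatewise. Put $F(\mathbf t)=\mathbb P(X_0\le\mathbf t)$ and $g_{\mathbf t}(\mathbf x)=\mathbf 1\{\mathbf x\le\mathbf t\}-F(\mathbf t)$.

**DEFINITION 3.1.** For $n,r\ge1$, let

$$\tilde\alpha_n(r)=\sup\big\|\mathbb E(\Pi\mid\mathcal F_0)-\mathbb E\Pi\big\|_1,\qquad \Pi=\prod_{l=1}^v g_{\mathbf t_l}(X_{j_l}),$$

where the supremum is over $v\le n$, $r\le j_1\le\dots\le j_v$ and $\mathbf t_1,\dots,\mathbf t_v\in\mathbb R^d$. Put $\tilde\alpha(r)=\sup_n\tilde\alpha_n(r)$. Define $\tilde\alpha^{(2)}_n$ and $\tilde\alpha^{(2)}$ in the same way with the $L^2$ norm.

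The coefficients $\tilde\alpha_n$ and $\tilde\alpha$ are those of [1, Section 3.1] for the natural filtration. A larger filtration increases them, so our lower bounds remain valid for it. Clearly $\tilde\alpha_1\le\tilde\alpha\le\tilde\alpha^{(2)}$. A subscript indicates the process when necessary.

#### 3.1.1. Example

In (1.1), $X_0$ is uniform on $[0,1]$, and $X_r=(X_0+J)/b^r$ with $J$ uniform on $\{0,\dots,b^r-1\}$ and independent of $\mathcal F_0$. If $t\in[0,1]$ and $s$ is the fractional part of $b^rt$, then

$$\mathbb P(X_r\le t\mid\mathcal F_0)-t=b^{-r}\big(\mathbf 1\{X_0\le s\}-s\big).$$

The $L^1$ norm of this variable is $2s(1-s)b^{-r}$. Hence $\tilde\alpha_1(r)=b^{-r}/2$.

### 3.2. A multivariate version of the autoregression

Fix $b\ge2$ and $d\ge1$. Let $\mathbb A=(\mathbb Z/b\mathbb Z)[z]$, and let $\mathbb A_r$ be the additive group of polynomials of degree less than $r$. The polynomials

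$$P_1=z,\qquad P_{i+1}=1+P_1\cdots P_i$$

are monic and pairwise comaximal. Put $d_i=\deg P_i$. Let $G_i$ be the $P_i$-adic completion of $\mathbb A$, whose elements are the series $\sum_{m\ge0}a_mP_i^m$ with $a_m\in\mathbb A_{d_i}$. For $i\ge2$, the element $z$ is a unit of $G_i$. We embed $\mathbb A$ diagonally in the compact ring $G=G_1\times\dots\times G_d$, which carries its Haar probability.

A *coset of level $m$* in $G_i$ is a coset of $P_i^mG_i$. A *cell of level* $\mathbf m\in\mathbb N^d$ is a product of cosets of levels $m_1,\dots,m_d$. Put $q(\mathbf m)=\sum_i d_im_i$. By the Chinese remainder theorem, each of the $b^{q(\mathbf m)}$ cells contains exactly one element of $\mathbb A_{q(\mathbf m)}$. This gives the following property.

**(C)** For every $x\in G$, the $b^r$ points of $x+\mathbb A_r$ are shared equally among the cells of level $\mathbf m$ if $r\ge q(\mathbf m)$. They lie in distinct cells if $r\le q(\mathbf m)$.

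With innovations as in (1.1), consider the Markov chain

$$N_k=zN_{k-1}+\xi_k\quad\text{on }G.\tag{3.1}$$

Then $N_r=z^rN_0+f$, where $f$ is uniform on $\mathbb A_r$ and independent of $\mathcal G_0=\sigma(N_k,k\le0)$. An invariant law exists by compactness, and by (C) it is the Haar probability. We take $N$ stationary.

Number the elements of $\mathbb A_{d_i}$ from $0$ to $b^{d_i}-1$, in the natural way when $i=1$, and set

$$\iota_i\Big(\sum_m a_mP_i^m\Big)=\sum_m a_m\,b^{-d_i(m+1)},\qquad \iota=(\iota_1,\dots,\iota_d),\qquad Y_k=\iota(N_k).$$

Then $Y_k$ is uniform on $[0,1]^d$, and the first coordinate of $Y$ is the process (1.1).

A small modification will make our estimate uniform in the number of indicators. Choose an integer $a$ with $b^a\ge d+1$, and put $\rho=b^{-a}$. Let $\mathbf u_0=0$, and let $\mathbf u_1,\dots,\mathbf u_d$ be the standard basis of $\mathbb R^d$. Define

$$\sigma_k=\min\Big(d,\ \sum_{j=0}^{a-1}b^{a-1-j}\xi_{k-j}\Big),\qquad Z_k=Y_k+\mathbf u_{\sigma_k}.\tag{3.2}$$

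Each of the values $0,\dots,d$ of $\sigma_k$ has probability at least $\rho$. Almost surely, $\sigma_k=\min(d,\lfloor b^aY_k^{(1)}\rfloor)$, so $Z_k$ is uniform on a finite union of boxes. The variables $N_k$, $Y_k$ and $Z_k$ determine one another almost surely, so $Y$ and $Z$ are Markov chains. When $d=1$, $Z_k$ is a strictly increasing function of $Y_k$, and $Z$ has the same coefficients as (1.1).

## 4. Assumptions and main results

We use the following assumptions on an $\mathbb R^d$-valued process $X$.

**(A.1)** $X$ is strictly stationary and $h=h(X)<\infty$.

**(A.2)** At least one coordinate of $X_0$ has a continuous distribution function.

**(A.3)** $X_0$ has a bounded density with bounded support.

**Comments on the assumptions.** Ergodicity is not required. Assumption (A.3) implies (A.2). Some continuity is necessary, because a finite-valued i.i.d. sequence has finite entropy and vanishing coefficients.

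**THEOREM 4.1.** *Assume (A.1), and let $r\ge1$.*

*(i) Under (A.2), $\ \tilde\alpha_1(r)\ge\frac14e^{-hr}$.*

*(ii) Under (A.3), there is $c>0$, depending only on the law of $X_0$, such that*

$$\tilde\alpha_1^{(2)}(r)\ge c\,(1+hr)^{(d-1)/2}e^{-hr}$$

*and, if $d\ge2$,*

$$\tilde\alpha_1(r)\ge c\,(1+hr)^{1/2}e^{-hr}.$$

**THEOREM 4.2.** *Let $b\ge2$ and $d\ge1$ be integers. The chains $Y$ and $Z$ of Section 3.2 have entropy $\log b$ and satisfy (A.3). There is $C=C(b,d)$ such that, for all $r,n\ge1$,*

$$\tilde\alpha^{(2)}_Z(r)\le C\,r^{(d-1)/2}b^{-r},\qquad \tilde\alpha^{(2)}_{n,Y}(r)\le C\,n^d\,r^{(d-1)/2}b^{-r}.$$

For the one-point coefficient, every entropy can be reached.

**THEOREM 4.3.** *For every $h\in(0,\infty)$ and $d\ge1$, there is a stationary process of entropy $h$ that satisfies (A.3) and $\tilde\alpha_1^{(2)}(r)=O(r^{(d-1)/2}e^{-hr})$.*

These three theorems give the exact order in the following cases.

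**COROLLARY 4.1.** *Among the processes of entropy $h\in(0,\infty)$ satisfying (A.3), the smallest possible order of decay is $r^{(d-1)/2}e^{-hr}$ for each of the following coefficients:*

- *$\tilde\alpha_1$, when $d\le2$;*
- *$\tilde\alpha$, when $d\le2$ and $e^h$ is an integer;*
- *$\tilde\alpha_1^{(2)}$, in every dimension;*
- *$\tilde\alpha^{(2)}$, in every dimension, when $e^h$ is an integer.*

Our last theorem applies to an arbitrary ergodic system of positive entropy. We write $\tilde\alpha_f$ for the coefficient of the process $(f\circ T^k)_k$.

**THEOREM 4.4.** *Let $T$ be an ergodic automorphism of a standard probability space, with $0<h(T)\le\infty$.*

*(i) For every $d\ge1$,*

$$h(T)=\sup_f\ \liminf_{r\to\infty}\frac1r\log\frac1{\tilde\alpha_f(r)},$$

*where $f$ ranges over the $\mathbb R^d$-valued random variables having a bounded density.*

*(ii) If $h=h(T)<\infty$, there are a real variable $f$, uniform on $[0,1]$, and a constant $C$ such that*

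$$\tfrac14e^{-hr}\le\tilde\alpha_{1,f}(r)\le Ce^{-hr},\qquad r\ge1.$$

**REMARK 4.1.** For $d\ge3$, our bounds determine the exponent of $\tilde\alpha_1$, but leave its polynomial factor between $r^{1/2}$ and $r^{(d-1)/2}$. The same gap occurs for the $L^1$ discrepancy of finite point sets, where to our knowledge it is still open; see [2].

### 4.1. Models with discrete innovations

Theorem 4.1 applies to the two families of examples in [1], Bernoulli shifts and Markov recursions, when their innovations have finite entropy. It also applies to arbitrary measurable interval maps.

**COROLLARY 4.2.** *(i) Let $(\xi_k)$ be i.i.d. and discrete, with $\mathsf H(\xi_0)<\infty$, and let $X$ be stationary and satisfy (A.2). Suppose that either $X_k=\Theta((\xi_{k-j})_{j\in\mathbb Z})$, or $X_k=\Theta(X_{k-1},\dots,X_{k-p};\xi_k)$ with $(\xi_k)_{k\ge1}$ independent of $\mathcal F_0$, where $\Theta$ is measurable. Then $\tilde\alpha_1(r)\ge\frac14e^{-r\mathsf H(\xi_0)}$.*

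*(ii) Let $T:[0,1]\to[0,1]$ be a Borel map preserving a non-atomic probability $\mu$, with entropy $h<\infty$. Then, for every $r\ge1$,*

$$\sup_{t}\ \sup_{|\varphi|\le1}\big|\operatorname{Cov}_\mu(\mathbf 1_{[0,t]},\varphi\circ T^r)\big|\ge\tfrac14e^{-hr}.$$

Thus no model of these kinds with $b$-valued innovations and a continuous marginal improves on the one-point coefficient of (1.1) by more than a factor $2$, at any lag.

## 5. Concluding remarks

The exponent in the weak dependence of (1.1) is its entropy, and it cannot be improved. The recursion (3.1) keeps this exponent in every dimension with one base-$b$ digit of noise per step.

Two questions remain open. The first is the polynomial factor in Remark 4.1. The second is whether, for $d=1$ and every $h>0$, some process of entropy $h$ satisfying (A.2) has $\tilde\alpha(r)=O(e^{-hr})$. We have proved this when $e^h$ is an integer. For general $h$ we obtain that order for $\tilde\alpha_1$, and every exponent below $h$ for $\tilde\alpha$.

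## 6. Mathematical development

The constants $c$ and $C$ may change from line to line.

### Proof of Theorem 4.1

Let $\mu$ be the law of $X_0$, let $\nu_r$ be the conditional law of $X_r$ given $\mathcal F_0$, and put $m_r=\nu_r(\{X_r\})$.

**LEMMA 6.1.** *Under (A.1), $\nu_r$ is almost surely purely atomic, and*

$$\mathbb E\log(1/m_r)\le hr.\tag{6.1}$$

*Proof.* For a finite partition $\pi$, (2.1) gives

$$\mathbb E\log\frac1{\nu_r(\pi(X_r))}=\mathsf H(\pi(X_r)\mid\mathcal F_0)\le r\,h(X,\pi)\le hr.$$

Along a refining sequence that separates points, $\nu_r(\pi(X_r))$ decreases to $m_r$. Monotone convergence proves (6.1). In particular $m_r>0$ almost surely, so $\nu_r$ is carried by its atoms. $\square$

The rest of the proof uses (A.1) only through (6.1) and stationarity.

*Part (i).* Let $U$ be the image of the continuous coordinate of $X_r$ under its distribution function. Then $U$ is uniform. For $0<t<1$, the event $\{U\le t\}$ is an increasing limit of events $\{X_r\le\mathbf t\}$. Thus, if $\nu'$ is the conditional law of $U$,

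$$\tilde\alpha_1(r)\ge\mathbb E\int_0^1\big|\nu'([0,t])-t\big|\,dt=\mathbb E\int_0^1|Q(u)-u|\,du,$$

where $Q$ is the quantile function of $\nu'$. Each atom of mass $p$ makes $Q$ constant on an interval of length $p$, which contributes at least $p^2/4$ to the last integral. Taking the image of an atomic measure can only increase the sum of the squares of its masses. By Jensen's inequality and (6.1),

$$\tilde\alpha_1(r)\ge\tfrac14\,\mathbb E\sum_{\mathbf x}\nu_r(\{\mathbf x\})^2=\tfrac14\,\mathbb E\,m_r\ge\tfrac14e^{-hr}.$$

*Part (ii).* After an increasing affine change of each coordinate, $\mu$ has a density bounded by some $M\ge1$ on $[0,1]^d$. Put $D(\mathbf t)=(\nu_r-\mu)([0,\mathbf t])$. By Fubini's theorem,

$$\tilde\alpha_1(r)\ge\mathbb E\|D\|_{L^1([0,1]^d)},\qquad \tilde\alpha_1^{(2)}(r)^2\ge\mathbb E\|D\|^2_{L^2([0,1]^d)}.$$

For a dyadic interval $I$, let $\psi_I$ equal $-1$ on its left half, $1$ on its right half and $0$ elsewhere. Then

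$$\Lambda_I(x):=\int_x^1\psi_I=\operatorname{dist}(x,\mathbb R\setminus I).$$

For a dyadic box $R$, let $\psi_R$ and $\Lambda_R$ be the corresponding tensor products. We have

$$\langle D,\psi_R\rangle=\int\Lambda_R\,d(\nu_r-\mu),\qquad 0\le\Lambda_R\le2^{-d}|R|\,\mathbf 1_R.$$

Say that $R$ has shape $\mathbf s\in\mathbb N^d$ if its sides have lengths $2^{-s_i}$, and write $|\mathbf s|=\sum_i s_i$. Summing over the boxes of shape $\mathbf s$, define

$$A_{\mathbf s}=\sum_R|\langle D,\psi_R\rangle|,\qquad f_{\mathbf s}=\sum_R\varepsilon_R\psi_R,$$

where the signs $\varepsilon_R=\pm1$ are chosen so that $\langle D,f_{\mathbf s}\rangle=A_{\mathbf s}$. The bound on $\Lambda_R$ gives

$$A_{\mathbf s}\le2^{-|\mathbf s|}.\tag{6.2}$$

**LEMMA 6.2.** *Let $0<m\le1$, and suppose that $w=\mathbb P(m_r\ge m)>0$. Put $\eta=w/(4dM)$ and $\theta=w\eta^d/4$. Let $n$ be the least integer such that $M2^{-n}\le m\theta$. Then $\mathbb EA_{\mathbf s}\ge\theta2^{-n}$ whenever $|\mathbf s|=n$.*

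*Proof.* Let $\Lambda=\sum_R\Lambda_R$, summed over the boxes of shape $\mathbf s$. Let $\mathcal H$ be the union of those boxes that contain an atom of $\nu_r$ of mass at least $m$. There are at most $1/m$ such atoms, so $\mu(\mathcal H)\le M2^{-n}/m\le\theta$. Keeping only the boxes in $\mathcal H$, we obtain

$$\mathbb EA_{\mathbf s}\ge\mathbb E\int_{\mathcal H}\Lambda\,d(\nu_r-\mu)\ge\mathbb E\big[\Lambda(X_r)\mathbf 1\{m_r\ge m\}\big]-\theta2^{-n}.$$

We have $\Lambda(X_r)\ge\eta^d2^{-n}$ unless, for some $i$, the $i$-th coordinate of $X_r$ is within $\eta2^{-s_i}$ of $2^{-s_i}\mathbb Z$. That exception has probability at most $2dM\eta=w/2$. The last expectation is therefore at least $\frac w2\eta^d2^{-n}=2\theta2^{-n}$. $\square$

In this lemma,

$$\theta=c\,w^{d+1},\qquad 2^{-n}\ge c\,m\theta,\qquad n\ge\log(1/m).$$

The functions $f_{\mathbf s}$ with $|\mathbf s|=n$ are orthonormal, and there are at least $c(n+1)^{d-1}$ of them. Bessel's and Jensen's inequalities give

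$$\tilde\alpha^{(2)}_1(r)\ge c\,(n+1)^{(d-1)/2}\,\theta\,2^{-n}\ge c\,\big(1+\log(1/m)\big)^{(d-1)/2}\,w^{2d+2}\,m.\tag{6.3}$$

For the $L^1$ bound we may assume $d=2$. Indeed, projecting $\nu_r$ and $\mu$ onto two coordinates preserves the density bound, and can only increase $m_r$. Following Halász, put $f_j=f_{(j,n-j)}$ and

$$\Psi=\operatorname{Im}\prod_{j=0}^n(1+\mathrm i\gamma f_j),\qquad \gamma^2=\frac{\theta}{24(n+1)}.$$

Then $\gamma\le1/2$ and $|\Psi|\le(1+\gamma^2)^{(n+1)/2}\le2$. By Lemma 6.2, the terms of degree one contribute at least $\gamma(n+1)\theta2^{-n}$ to $\mathbb E\langle D,\Psi\rangle$.

Every other term comes from a product $f_{j_1}\cdots f_{j_k}$ with $k\ge3$ and $j_1<\dots<j_k$. On each box $R$ of shape $(j_k,n-j_1)$, the middle factors are constant and $f_{j_1}f_{j_k}=\pm\psi_R$. By (6.2), the inner product of this product with $D$ is at most $2^{-n-g}$ in absolute value, where $g=j_k-j_1$. The total contribution of these terms is thus at most

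$$(n+1)\sum_{g\ge2}2^{-n-g}\sum_{k\ge3}\binom{g-1}{k-2}\gamma^k\le(n+1)\gamma^32^{-n}\sum_{g\ge1}g\Big(\frac34\Big)^g=12(n+1)\gamma^32^{-n}.$$

This is half of the lower bound for the main term. Hence

$$\tilde\alpha_1(r)\ge\tfrac14\gamma(n+1)\theta2^{-n}\ge c\,\big(1+\log(1/m)\big)^{1/2}\,w^{8}\,m.\tag{6.4}$$

Inequalities (6.3) and (6.4) hold for every $m$ with $w>0$. By (6.1), we may choose $m$ in each of them according to Lemma 7.1, with $H=hr$. This proves (ii). $\square$

### Proof of Theorem 4.2

For each level $\mathbf m$, the cell of $N_k$ is determined by the cell of $N_{k-1}$ and by $\xi_k$. Hence $h(N)\le\log b$. Since $\xi_k$ is a function of $N_k$, equality holds. The chains $Y$ and $Z$ have the same entropy as $N$, and (A.3) was checked in Section 3.2.

We introduce a notion of variation on $G$. Let $\Phi:G\to\mathbb R$ be bounded and Borel, and let $I\subset\{1,\dots,d\}$. Put

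$$\partial_I\Phi(x,x')=\sum_{J\subset I}(-1)^{|J|}\Phi(x^J),$$

where $x^J$ has the coordinates of $x'$ in $J$ and those of $x$ elsewhere. Define

$$V_I(\Phi)=\sup_{(m_i)_{i\in I}}\ \sum_{(B_i)_{i\in I}}\ \sup\big\{|\partial_I\Phi(x,x')|:\ x_i,x_i'\in B_i\text{ for }i\in I\big\},$$

where $B_i$ runs through the cosets of level $m_i$ in $G_i$. In particular $V_\emptyset(\Phi)=\sup|\Phi|$. Each $V_I$ is a seminorm. Put $V=\max_IV_I$.

**LEMMA 6.3.** *For $r\ge0$,*

$$\big\|\mathbb E(\Phi(N_r)\mid\mathcal G_0)-\mathbb E\Phi(N_r)\big\|_2\le C\,V(\Phi)\,(r+1)^{(d-1)/2}\,b^{-r}.$$

*Proof.* Let $\mathcal K\Phi(x)$ be the average of $\Phi$ over $x+\mathbb A_r$. Then

$$\mathbb E(\Phi(N_r)\mid\mathcal G_0)=\mathcal K\Phi(z^rN_0)=\mathcal K\Phi(N_r).$$

We must therefore bound $\|\mathcal K\Phi-\int\Phi\|_{L^2(G)}$.

Let $E^i_m$ denote averaging over the cosets of level $m$ in the $i$-th variable, with $E^i_{-1}=0$. The operators

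$$\Delta_{\mathbf m}=\prod_i(E^i_{m_i}-E^i_{m_i-1})$$

are mutually orthogonal projections with sum the identity. They commute with translations, hence with $\mathcal K$. The function $\Delta_{\mathbf m}\Phi$ is constant on the cells of level $\mathbf m$, and has mean zero if $\mathbf m\ne0$.

Put $I=\{i:m_i\ge1\}$. The value $\Delta_{\mathbf m}\Phi(x)$ is an average of differences $\partial_I\Phi(y,y')$ in which, for $i\in I$, both $y_i$ and $y_i'$ lie in the coset of $x_i$ of level $m_i-1$. Consequently,

$$\|\Delta_{\mathbf m}\Phi\|_1\le C\,b^{-q(\mathbf m)}V(\Phi).$$

If $0<q(\mathbf m)\le r$, then $\mathcal K\Delta_{\mathbf m}\Phi=0$ by (C). If $q(\mathbf m)>r$, then (C) gives

$$\|\mathcal K\Delta_{\mathbf m}\Phi\|_\infty\le b^{q(\mathbf m)-r}\|\Delta_{\mathbf m}\Phi\|_1.$$

Since $\mathcal K$ is a contraction of $L^1$, it follows that $\|\mathcal K\Delta_{\mathbf m}\Phi\|_2^2\le C\,V(\Phi)^2b^{-r-q(\mathbf m)}$. At most $(q+1)^{d-1}$ levels satisfy $q(\mathbf m)=q$. Summing over $q>r$ proves the lemma. $\square$

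Next, let $j\ge0$, $f\in\mathbb A$ and $\mathbf t\in\mathbb R^d$. We claim that

$$V\big(x\mapsto\mathbf 1\{\iota(z^jx+f)\le\mathbf t\}\big)\le1.\tag{6.5}$$

The map $x_i\mapsto z^jx_i+f$ sends distinct cosets of level $m$ onto distinct cosets of a common level. That level is $m+j$ if $i=1$, and $m$ otherwise. The map $\iota_i$ sends these onto closed intervals with disjoint interiors. Thus $\mathbf 1\{\iota_i(z^jx_i+f)\le t_i\}$ is non-constant on at most one coset of each level. Since the function in (6.5) is a tensor product of such indicators, the claim follows.

Consider a product of at most $n$ centered indicators of $Y$ at nonnegative times. Given the innovations after time $0$, it is a product of functions of $N_0$, each with $V\le1$. By Lemma 7.2 and convexity, its conditional expectation given $\mathcal G_0$ is $\Phi(N_0)$ with $V(\Phi)\le n^d$. Stationarity and Lemma 6.3 give the bound for $Y$.

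For $Z$ we must remove the dependence on $n$. We first treat the indicators that share a time index. From now on, $F$ and $g_{\mathbf t}$ refer to $Z$.

**LEMMA 6.4.** *Let $\Gamma=\prod_{l=1}^ng_{\mathbf t_l}$ with $n\ge1$. For $0\le i\le d$, let $\Gamma_i(\mathbf y)=\Gamma(\mathbf y+\mathbf u_i)$ on $[0,1]^d$.*

*(i) We have $\sup|\Gamma_i|\le1$ for every $i$, and $\sup|\Gamma_i|\le1-\rho$ for at least one $i$.*

*(ii) Each $\Gamma_i$ is a linear combination of indicators of quadrants whose coefficients have total absolute value at most $W$. Here $W\ge1$ depends only on $b$ and $d$.*

*Proof.* If $t_j<1$, the quadrant $\{\mathbf x\le\mathbf t\}$ misses the cube $\mathbf u_j+[0,1]^d$. Therefore

$$\min_j t_j<1\ \Longrightarrow\ F(\mathbf t)\le1-\rho,\tag{6.6}$$

and $|g_{\mathbf t}|=F(\mathbf t)\le1-\rho$ on that cube. If instead $t_j\ge1$ for all $j$, the quadrant contains $[0,1]^d$, on which $|g_{\mathbf t}|=1-F(\mathbf t)\le1-\rho$. Since all factors are bounded by $1$, this proves (i).

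For (ii), work on $\mathbf u_i+[0,1]^d$, and put $i'=\max(i,1)$. On this cube, $x_j\le1$ for $j\ne i'$. Divide it into columns according to the values of

$$k_j=\#\{l:t_{l,j}<x_j\},\qquad j\ne i'.$$

On a given column, the set $O=\{l:t_{l,j}<x_j\text{ for some }j\ne i'\}$ is fixed, and $|O|\ge\max_jk_j$. For $l\in O$ we have $|g_{\mathbf t_l}|=F(\mathbf t_l)\le1-\rho$ by (6.6).

Cut the column in direction $i'$ at the points $t_{l,i'}$ with $l\notin O$. On each resulting box, $\Gamma$ is constant, and $|g_{\mathbf t_l}|$ equals either $F(\mathbf t_l)$ or $1-F(\mathbf t_l)$ for $l\notin O$. Distinct boxes of the column make distinct choices between these two expressions. The sum of the products over all possible choices is $1$. Hence the sum of the values of $|\Gamma|$ over all boxes of all columns is at most

$$\sum_{\mathbf k\in\mathbb N^{d-1}}(1-\rho)^{\max_jk_j}<\infty,$$

where the sum means $1$ if $d=1$. On the cube, the indicator of each box is a signed sum of $2^d$ indicators of quadrants. This proves (ii). $\square$

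Now let $\Pi$ be any product of centered indicators of $Z$ at times at least $a$. Grouping equal times, write

$$\Pi=\prod_{s=1}^m\Gamma^s(Z_{j_s}),\qquad a\le j_1<\dots<j_m.$$

Fix $\xi=(\xi_1,\dots,\xi_{j_m})$. This determines every $\sigma_{j_s}$, and the $s$-th factor becomes $\Phi^\xi_s(N_0)$, where

$$\Phi_s^\xi(x)=\Gamma^s_{\sigma_{j_s}}\big(\iota(z^{j_s}x+f_s)\big)$$

for a polynomial $f_s$ determined by $\xi$. By (6.5) and Lemma 6.4,

$$V(\Phi^\xi_s)\le W,\qquad V_\emptyset(\Phi^\xi_s)\le\sup|\Gamma^s_{\sigma_{j_s}}|,\qquad \mathbb E\sup|\Gamma^s_{\sigma_{j_s}}|\le1-\rho^2.$$

Apply Lemma 7.2 to $\prod_s\Phi^\xi_s$. There are at most $m^d$ terms, and in each of them at least $m-d$ factors appear through $V_\emptyset$. Among these, choose at least $(m-d)/a$ factors whose times are at distance at least $a$ from one another. Their variables $\sigma_{j_s}$ are independent. Averaging over $\xi$, we obtain $\mathbb E(\Pi\mid\mathcal G_0)=\Phi(N_0)$ with

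$$V(\Phi)\le m^d\,W^d\,(1-\rho^2)^{(m-d)/a}\le C.$$

The constant does not depend on the times, the thresholds or the number of indicators.

If all times in $\Pi$ are at least $r\ge a$, stationarity gives $\mathbb E(\Pi\mid\mathcal G_{r-a})=\Phi(N_{r-a})$ with $V(\Phi)\le C$, where $\mathcal G_k=\sigma(N_j,j\le k)$. Lemma 6.3, applied at lag $r-a$, proves the bound for $Z$. The finitely many lags $r<a$ are absorbed in the constant. $\square$

### Proof of Theorem 4.3

We run $Z$ at a different speed. Let $(\ell_k)$ be a stationary sequence of nonnegative integers, independent of $N$. Put $\tau_0=0$, $\tau_k-\tau_{k-1}=\ell_k$ and $Z'_k=Z_{\tau_k}$. Then $Z'$ is stationary and has the same marginal as $Z$.

**LEMMA 6.5.** *Let $\gamma>0$, and suppose that $\tau_r\ge\gamma r-1$ almost surely for all $r\ge1$. Then*

$$\tilde\alpha^{(2)}_{1,Z'}(r)=O\big(r^{(d-1)/2}b^{-\gamma r}\big).$$

*If, in addition, $(\ell_k)_{k>L}$ is independent of $(\ell_k)_{k\le0}$ for some $L$, the same bound holds for $\tilde\alpha^{(2)}_{Z'}(r)$.*

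*Proof.* Let $\Pi$ be a product of centered indicators of $Z'$ at times at least $r$. Given $\ell$, it is such a product for $Z$ at times at least $\gamma r-1$, possibly with repetitions. Theorem 4.2 gives

$$\big\|\mathbb E(\Pi\mid\mathcal G_0,\ell)-\mathbb E(\Pi\mid\ell)\big\|_2\le C\,r^{(d-1)/2}b^{-\gamma r}.$$

The past $\mathcal F'_0$ of $Z'$ is contained in $\mathcal G_0\vee\sigma(\ell_k,k\le0)$. If $\Pi$ has one factor, then $\mathbb E(\Pi\mid\ell)=0$. In general, stationarity of $Z$ shows that $\mathbb E(\Pi\mid\ell)$ depends only on $(\ell_k)_{k>r}$. Under the additional assumption, it is independent of $\mathcal F_0'$ for $r\ge L$. Conditioning on $\mathcal F'_0$ proves both assertions. $\square$

Take $\gamma=h/\log b$ and $\tau_k=\lfloor k\gamma+U\rfloor$, where $U$ is uniform on $[0,1)$ and independent of $N$. The increments are stationary, and Lemma 6.5 gives the required rate.

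The vector $(\tau_1,\dots,\tau_n)$ takes at most $n+1$ values. Together with the cell of $N_0$ and at most $\gamma n+1$ innovations, it determines the cells of $N_{\tau_1},\dots,N_{\tau_n}$ at any fixed level. Hence $h(Z')\le\gamma\log b=h$. The reverse inequality follows from Theorem 4.1(i) and the rate just obtained. $\square$

### Proof of Theorem 4.4

*Part (i).* Theorem 4.1(i) shows that the supremum is at most $h(T)$. For the converse, fix $0<\kappa<h(T)$, take $b=2$, and choose $\gamma$ with $\kappa<\gamma\log2<h(T)$. We need a clock with small entropy and finite memory.

Let $(\omega_k)$ be i.i.d. with values in $\{0,1\}$, independent of $N$, with $\mathbb P(\omega_k=1)=\varepsilon$. Let $J_k$ be the time elapsed since the last $j\le k$ with $\omega_j=1$, truncated at an integer $L$. Put $\ell_k=\lambda(J_k)$, where

$$\lambda(j)=\lceil(j+1)\gamma\rceil-\lceil j\gamma\rceil\quad(0\le j<L),\qquad \lambda(L)=\lceil\gamma\rceil.$$

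Split $\{1,\dots,r\}$ into runs, starting a new run whenever $\omega_k=1$. Over a run of length $s$ that starts with $\omega_k=1$, the sum of the $\ell_k$ is at least $\gamma s$. Over an initial incomplete run it is at least $\gamma s-1$. Thus $\tau_r\ge\gamma r-1$. Since $\ell_k$ depends only on $\omega_{k-L+1},\dots,\omega_k$, Lemma 6.5 gives

$$\tilde\alpha_{Z'}(r)=O(e^{-\kappa r}).$$

The partial sums of $\lambda(j)-\gamma$ over $j<L$ lie in $[0,1)$, and $\mathbb P(J_0=j)=\varepsilon(1-\varepsilon)^j$ decreases for $j<L$. Summation by parts yields

$$\mathbb E\ell_0\le\gamma+\varepsilon+(1-\varepsilon)^L.$$

For each level $\mathbf m$, the pair formed by $J_k$ and the cell of $N_{\tau_k}$ is a finite Markov chain. One transition uses $\omega_k$ and $\ell_k$ new binary digits, so its entropy is at most $\mathsf H(\omega_0)+\mathbb E\ell_0\log2$. If $r\ge L$ and $\gamma r-1\ge q(\mathbf m)$, property (C) shows that its state at time $r$ is independent of its state at time $0$. The chain is therefore irreducible and aperiodic.

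By (B.1), $(J_k,N_{\tau_k})_k$ is a B-process, and it satisfies the same entropy bound. Taking $\varepsilon$ small and then $L$ large makes this bound smaller than $h(T)$. By (B.2), this process, and hence $Z'$, can be realized in the form $(f\circ T^k)_k$. Since $\kappa<h(T)$ was arbitrary, (i) follows.

*Part (ii).* Put $\beta=e^h$, and let $S$ be the process in (B.3). By (B.2), it suffices to construct a suitable function of $S_0$. Note that $S_0$ determines all $S_k$ with $k\le0$. We discard an invariant null set throughout.

The conditional law $\nu_{r,y}$ of $S_r$ given $S_0=y$ is carried by the finite set $T_\beta^{-r}y$. Its masses satisfy

$$\nu_{r,y}(\{x\})=\beta^{-r}\frac{p_\beta(x)}{p_\beta(y)}\le\varepsilon_r:=C_0\beta^{-r}.$$

Moreover, $\nu_{r+1,y}$ is a convex combination of the measures $\nu_{r,y'}$ with $T_\beta y'=y$.

We define functions $u_r$ by repeated ranking. Put $u_0(x)=x$. For $r\ge1$, order each set $T_\beta^{-r}y$ by the values of $u_{r-1}$, breaking ties by the usual order. Let $u_r(x)$ be the $\nu_{r,y}$-mass of the points up to and including $x$, where $y=T_\beta^rx$. These functions are measurable. Their values on each set $T_\beta^{-r}y$ are partial sums of masses at most $\varepsilon_r$, so

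$$t-\varepsilon_r\le\nu_{r,y}(u_r<t)\le\nu_{r,y}(u_r\le t)\le t,\qquad 0\le t\le1.\tag{6.7}$$

By convexity, (6.7) also holds with $\nu_{r+1,y}$ in place of $\nu_{r,y}$.

For $x\in T_\beta^{-r-1}y$ and $t=u_r(x)$, the number $u_{r+1}(x)$ lies between $\nu_{r+1,y}(u_r<t)$ and $\nu_{r+1,y}(u_r\le t)$. Hence $0\le u_r-u_{r+1}\le\varepsilon_r$. The functions $u_r$ therefore converge uniformly to a function $u$ with $|u-u_r|\le C\beta^{-r}$. By (6.7),

$$\sup_{0\le t\le1}\big|\nu_{r,y}(u\le t)-t\big|\le C\beta^{-r}.$$

Integrating in $y$ and letting $r\to\infty$ shows that $u(S_0)$ is uniform. The same inequality gives $\tilde\alpha_1(r)\le Ce^{-hr}$ for the process $(u(S_k))_k$. The lower bound is Theorem 4.1(i). $\square$

### Proof of Corollary 4.2

For a function of the i.i.d. sequence, $h(X)\le\mathsf H(\xi_0)$, and Theorem 4.1(i) applies. For the recursion, $X_r$ is a function of the past and of $\xi_1,\dots,\xi_r$. Thus $m_r$ is at least the probability of the realized string of innovations. This gives (6.1) with $h=\mathsf H(\xi_0)$, which is all that the proof of Theorem 4.1(i) requires.

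For (ii), take the stationary process with marginal $\mu$ and $X_{k-1}=TX_k$. Its entropy is $h$, and $\mathcal F_0=\sigma(X_0)$. By duality, the supremum in (ii) equals $\tilde\alpha_1(r)$. $\square$

## 7. Appendix

**LEMMA 7.1.** *Let $\zeta$ be a random variable in $(0,1]$ with $\mathbb E\log(1/\zeta)\le H$. For $p\ge1$ and $s\ge0$, there is $m\in(0,1]$ such that*

$$\big(1+\log(1/m)\big)^s\,\mathbb P(\zeta\ge m)^p\,m\ge c(p,s)\,(1+H)^se^{-H},$$

*where $c(p,s)>0$.*

*Proof.* The variable $\chi=H+1+\log\zeta$ has mean at least $1$. Therefore

$$\int_0^\infty\mathbb P(\chi\ge v)\,dv\ge1=\int_0^\infty\frac1{2p}e^{-v/(2p)}\,dv,$$

and some $v\ge0$ satisfies $\mathbb P(\chi\ge v)\ge(2p)^{-1}e^{-v/(2p)}$. Necessarily $v\le H+1$. For $m=e^{v-H-1}$, we obtain

$$\mathbb P(\zeta\ge m)^p\,m\ge(2p)^{-p}e^{v/2}e^{-H-1}.$$

Finally, $1+H\le(1+\log(1/m))(1+v)$, and $e^{v/2}(1+v)^{-s}$ is bounded away from zero. $\square$

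**LEMMA 7.2.** *For bounded Borel functions $\Phi_1,\dots,\Phi_m$ on $G$,*

$$V_I(\Phi_1\cdots\Phi_m)\le\sum\prod_{s=1}^mV_{I_s}(\Phi_s),$$

*where the sum is over the $m^{|I|}$ ordered partitions $(I_1,\dots,I_m)$ of $I$ into possibly empty sets.*

*Proof.* Apply the identity

$$\prod_sy_s-\prod_sy'_s=\sum_s\Big(\prod_{l<s}y'_l\Big)(y_s-y'_s)\Big(\prod_{l>s}y_l\Big)$$

successively in each coordinate $i\in I$. This writes $\partial_I(\Phi_1\cdots\Phi_m)(x,x')$ as a sum, over ordered partitions, of products of differences $\partial_{I_s}\Phi_s$. In the $s$-th factor, each coordinate $i\in I_s$ varies between $x_i$ and $x'_i$, and the other coordinates are fixed. The corresponding supremum in the definition of $V_{I_s}$ depends only on $(B_i)_{i\in I_s}$. The sum over $(B_i)_{i\in I}$ then factorizes. $\square$
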